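\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{{\rm Var}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\wh{\widehat}
\def\wt{\widetilde}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\allowdisplaybreaks

\begin{document}

\title{\bf Footprint Heterogeneity Can Remove the Functional Nugget: Minimax Imputation in a Geospatial Functional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In geospatial functional models for OCO-2 radiances, each spectrum carries a functional measurement error whose covariance depends on the instrument footprint. We determine how accurately a missing spectrum can be imputed. A centered Gaussian field of spatial smoothness $\beta$ on a fixed $d$-dimensional domain is observed, with Gaussian errors, by interleaved footprints at $n$ quasi-uniform sites. For known error covariances, the minimax squared error has order $(\Psi_n/n)^{2\beta/(2\beta+d)}$, where the effective nugget $\Psi_n$ is the value of an explicit convex program. For fixed covariances, $\Psi_n\to0$ exactly when the Cameron--Martin spaces of the footprints intersect trivially. In that case a predictor that does not know the covariances beats the classical nonparametric rate. We bound its risk without structural assumptions on the covariances. Under a doubling condition on eigenvalue tails, the bound is minimax over the covariances that are no harder than a given one. In the multiplicative error model proposed for OCO-2, the intersection is trivial for a generic continuous ratio of footprint scales, and a Brownian-rough ratio gives a polynomial gain. With injective error covariances, separate kriging of scores in a nonrandom basis cannot obtain this gain. Unknown affine footprint means add an unavoidable term of order $1/n$.
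\end{abstract}

\noindent{\it Keywords:} Functional Kriging, Functional Nugget Effect, Minimax Rate, Parallel Sum, Remote Sensing Data.

\section{Introduction}\label{sec:intro}

Clouds and cosmic rays leave many soundings of the Orbiting Carbon Observatory-2 (OCO-2) without a usable spectrum. \citet{chang} proposed to fill these gaps with a geospatial functional model. Their measurement error is a random curve, and its covariance differs among the eight footprints of the instrument. They krige functional principal component scores one at a time, with a footprint-specific nugget, and prove that the estimated components of the model are consistent. Their theory does not say how accurate the imputed spectrum is, or how accurate it could be. We answer the second question and show that kriging the scores separately can fall short by a power of the sample size.

Prediction of spatial functional data has been based on scalar weights \citep{giraldo}, on principal component scores \citep{liu,zhangli}, and on operator weights \citep{menafoglio}. \citet{zhangli} allow a functional nugget with a single covariance. Recent work gives rates for estimating the mean and covariance of spatially dependent curves \citep{dettehu,hudette}. For prediction of a field of smoothness $\beta$ from $n$ noisy observations in a fixed $d$-dimensional domain, the benchmark squared error is
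\[
n^{-\theta},\qquad \theta=\frac{2\beta}{2\beta+d},
\]
the rate of \citet{stone}. For scalar data, replacing one positive error variance by eight changes only the constant in this rate.

For functional data it can change the rate itself. The difference between neighboring spectra from two footprints is almost pure error. If the two error laws differ enough, this difference nearly determines each of the two errors, which can then be subtracted. This is possible although the errors are independent, their covariances are injective, and nothing is known about the spectral shape of the signal. Two things limit the cancellation. Neighboring signals are not exactly equal, and the cancelling operator must be learned from the same single realization of the field.

We show that one quantity, the effective nugget $\Psi_R(t,\lambda)$ of the error covariances $R$, measures both limits. Our results concern Gaussian signals and errors, and interleaved footprints on a quasi-uniform design. For every known $R$ of trace at most $n$, the minimax risk has order $\{\Psi_R(n^{-2\beta/d},0)/n\}^\theta$. For unknown $R$, we construct a predictor that satisfies the same bound with the second argument replaced by an averaged eigenvalue tail. Under a doubling condition, a matching lower bound shows that this replacement is necessary. For fixed $R$, the rate $n^{-\theta}$ can be beaten if and only if the Cameron--Martin spaces of the footprints have no common nonzero element. The Gaussian version of the error model of \citet{chang} has this property generically.

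Several ingredients have a history. Combining unbiased measurements with estimated precision weights goes back to \citet{graybill}, and the parallel sum of operators is developed by \citet{fillmore} and \citet{anderson}. Infinite dimension is known to permit near-perfect classification \citep{delaigle}, for reasons connected with Cameron--Martin spaces \citep{berrendero}. Closest in spirit is \citet{wouters}, who denoise a vector time series by regressing the noise inside a low-dimensional signal subspace on the noise outside it. Our model has no signal subspace, and contrasts between footprints supply the regressors. Averaged eigenvalue tails also govern implicit regularization in linear regression \citep{bartlett}. To our knowledge, the change of the spatial prediction rate and its minimax characterization are new.

Section~\ref{sec:data} recalls the relevant features of the data. Section~\ref{sec:model} gives the model and defines the effective nugget, and Section~\ref{sec:est} constructs the predictor. The general theory is in Section~\ref{sec:theory}. Section~\ref{sec:app} derives explicit rates for the OCO-2 error model, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material, which follows the references.

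\section{Footprints in OCO-2 Data}\label{sec:data}

An OCO-2 sounding records radiance at 1016 wavelengths in each of three bands. Its footprint determines the part of the detector that was used. \citet{chang} found that the estimated error standard deviation resembles a radiance spectrum as a function of wavelength $w$, and that it varies among footprints. They therefore wrote the error of a sounding from footprint $p$ as
\begin{equation}\label{eq:mult}
\epsilon_i(w)=\sigma_p(w)e_i(w).
\end{equation}
Here the $e_i$ are independent copies of a centered process with unit variance and Lipschitz paths, and $\sigma_p$ is only required to be bounded. Each error is thus a regular curve multiplied by a possibly rough signature of its footprint. Section~\ref{sec:app} shows that this structure allows cancellation.

\section{Geospatial Functional Model}\label{sec:model}

\subsection{Functional Data}
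Let $H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2[0,1]$. Sounding $i$ has a nonrandom location $s_i\in[0,1]^d$ and a known footprint $p_i\in\{1,\ldots,P\}$, where $P\ge2$. We observe
\begin{equation}\label{eq:model}
Y_i=f(s_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,R_{p_i}),\qquad i=1,\ldots,n,
\end{equation}
and wish to predict $f(s_0)$ at an unobserved $s_0\in[0,1]^d$. The errors are independent of each other and of $f$. The $R_p$ are arbitrary positive semidefinite trace-class operators. Let $R=\operatorname{diag}(R_1,\ldots,R_P)$ act on $H^P$, let $r_1\ge r_2\ge\cdots$ be its eigenvalues, and put
\[
T_k=T_k(R)=\sum_{j>k}r_j,\qquad k\ge0 .
\]
Footprint-specific means are added in Theorem~\ref{thm:ext}.

\subsection{Spatial Dependence}
Let $G$ be the Mat\'ern correlation function whose spectral density is proportional to $(1+|\omega|^2)^{-\beta-d/2}$, where $\beta>0$. Fix $L\ge1$. The class $\cF$ consists of all centered Gaussian $H$-valued fields such that
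\begin{equation}\label{eq:class}
\E\Big\|\sum_j a_jf(z_j)\Big\|^2\le L\sum_{j,k}a_ja_kG(z_j-z_k)
\end{equation}
for all finite sets of real numbers $a_j$ and locations $z_j$. We do not require stationarity, separability or finite rank. The class contains the separable field $f_Q$ with covariance $G(s-s')Q$ whenever $\tr Q\le1$. For $\beta=1/2$ and suitable $L$, it contains any field with finitely many jointly Gaussian scores having exponential covariances, the family fitted by \citet{chang}.

\subsection{The Effective Nugget}
Define $J:H\to H^P$ by $Jy=(y,\ldots,y)$ and $M:H^P\to H$ by $Mx=P^{-1}\sum_px_p$. Let $\cA$ be the space of bounded finite-rank operators $A:H^P\to H$ with $AJ=0$. Given one measurement of the same curve from each footprint, $M+A$ gives an unbiased combination with total variance
\[
v(A)=v_R(A)=\tr\{(M+A)R(M+A)^*\}.
\]
Write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The \emph{effective nugget} is
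\begin{equation}\label{eq:Psi}
\Psi_R(t,\lambda)=\inf_{A\in\cA}\big\{v(A)+t(1+\|A\|^2)+\lambda\|A\|_\HS^2\big\},\qquad t,\lambda\ge0 .
\end{equation}
The term in $t$ accounts for the amplification of signal differences between neighboring sites. The term in $\lambda$ accounts for learning $A$. If all footprints have the same covariance, then $A=0$ is optimal and $\Psi_R(t,\lambda)=\tr R_1/P+t$.

The Cameron--Martin space of footprint $p$ is $\mathcal H_p=R_p^{1/2}H$. Its unit ball is $\mathcal B_p=\{R_p^{1/2}z:\|z\|\le1\}$.

\section{Estimation and Prediction}\label{sec:est}

\subsection{Local Differences and Local Averages}
Put $h=n^{-1/d}$, $t_n=h^{2\beta}$ and $\ell=\lceil\beta+d/2\rceil$. A polynomial will mean a polynomial in $s$ of total degree at most $\ell$. Divide $[0,1]^d$ into $m=\bar q^{\,d}$ congruent cubic cells with centers $z_1,\ldots,z_m$. Here $\bar q$ is the power of two with $C_0h\le1/\bar q<2C_0h$, and $C_0\ge1$ is a large constant.

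In each cell $j$, choose three disjoint groups of $(\ell+2)^d$ soundings from each footprint $p$. From group $a=1,2$, form a difference $X^{(a)}_{jp}=\sum c_iY_i$ whose weights annihilate polynomials and satisfy $\sum c_i^2=1$. These are higher-order versions of the second differences of \citet{chang}. From group 3, form $Z_{jp}=\sum c_iY_i$ with bounded weights that reproduce the value of every polynomial at $z_j$. Stacking the footprints gives $X_j^{(1)},X_j^{(2)},Z_j\in H^P$.

Call $q$ admissible if it is a power of two with $\ell<q\le\bar q$. For such $q$, take a dyadic block of $q^d$ cells containing $s_0$ and set $Z^{(q)}=\sum_jw_jZ_j$. The weights are supported on the block, have size $O(q^{-d})$, and satisfy $\sum_jw_j\pi(z_j)=\pi(s_0)$ for all polynomials $\pi$. Section~\ref{sec:prelim} constructs all of these weights.

\subsection{Combining the Footprints}
For $a=1,2$, let $V_a(A)=m^{-1}\sum_j\|(M+A)X_j^{(a)}\|^2$. For each $\lambda$ in the grid $\Lambda=\{2^jt_n/n:j=0,1,\ldots\}\cap(0,n]$, define
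\begin{equation}\label{eq:fit}
A_\lambda=\operatorname*{arg\,min}_{A\in\cA}\big\{V_1(A)+t_n(1+\|A\|^2)+\lambda\|A\|_\HS^2\big\}.
\end{equation}
No term increases if we project the input of $A$ on the span of the $(I-JM)X_j^{(1)}$ and its output on the span of the $MX_j^{(1)}$. Hence (\ref{eq:fit}) is a finite-dimensional, strictly convex problem with a unique solution. Let $\wh A$ be the $A_\lambda$ that attains
\[
\wh\psi=\min_{\lambda\in\Lambda}\big\{V_2(A_\lambda)+t_n(1+\|A_\lambda\|^2)\big\}.
\]

\subsection{Imputation}
Put $\rho(q,\psi)=t_nq^{2\beta}+\psi q^{-d}$, and let $\wh q$ minimize $\rho(q,\wh\psi)$ over admissible $q$. Ties are always broken by taking the smallest index. The imputed spectrum is
\begin{equation}\label{eq:pred}
\wh f=(M+\wh A)Z^{(\wh q)} .
\end{equation}
This predictor uses the design and $\beta$. It uses no other knowledge of the signal or error covariances.

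\section{Theoretical Results}\label{sec:theory}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $d,\beta,P,L$ and the design constant $K_0$ below. The statements hold for $n\ge n_0$, where $n_0$ depends on the same quantities. In particular, these constants do not depend on $R$.

\subsection{Spatial Asymptotic Framework}
The domain is fixed, and we assume the following.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $|s_i-s_j|\ge h/K_0$ for $0\le i<j\le n$.
\item\label{A2} Every point of $[0,1]^d$ is within distance $K_0h$ of a site of each footprint.
\item\label{A3} $\tr R\le n$.
\end{enumerate}
Conditions \ref{A1} and \ref{A2} hold for lattices with distinct shifts, and they allow irregular sites and scattered gaps. Condition \ref{A3} holds eventually for every fixed $R$.

\subsection{Theoretical Results for Known Error Covariances}

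\begin{thm}\label{thm:known}
Under \ref{A1}--\ref{A3},
\[
\inf_{\wt f}\sup_{f\in\cF}\E\|\wt f-f(s_0)\|^2\asymp\Big\{\frac{\Psi_R(t_n,0)}{n}\Big\}^{\theta},
\]
where the infimum is over all measurable predictors, which may depend on $R$. The lower bound holds for a single field $f_Q$, where $\tr Q=1$ and $Q$ depends on $n$ and $R$.
\end{thm}

\noindent\textit{Remark:} Since $t_n\le\Psi_R(t_n,0)\le t_n+\tr R$, the rate for fixed $R$ lies between the classical rate $n^{-\theta}$ and the rate $n^{-2\beta/d}$ of kriging without measurement error.

\subsection{Theoretical Results for Unknown Error Covariances}

\begin{thm}\label{thm:upper}
There is a constant $c_0\in(0,1)$ such that, with $k_n=\lfloor c_0n\rfloor$ and under \ref{A1}--\ref{A3}, the predictor (\ref{eq:pred}) satisfies
\begin{equation}\label{eq:upper}
\sup_{f\in\cF}\E\|\wh f-f(s_0)\|^2\lesssim\Big\{\frac{\Psi_R(t_n,T_{k_n}/n)}{n}\Big\}^{\theta}.
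\end{equation}
If $T_{k_n}\le t_n$, then $\wh f$ attains the rate of Theorem~\ref{thm:known}.
\end{thm}

\noindent\textit{Remark:} No eigenvalue gap or bound on a condition number is needed. For example, if the curves have at most $k_n/P$ channels, then $T_{k_n}=0$, and not knowing $R$ costs only a constant factor.

\begin{cor}\label{cor:dich}
Fix $R$ and assume \ref{A1} and \ref{A2}. If $\bigcap_p\mathcal H_p\ne\{0\}$, the minimax risk has order $n^{-\theta}$ even when $R$ is known, and $\wh f$ attains it. If $\bigcap_p\mathcal H_p=\{0\}$, then
\[
\sup_{f\in\cF}\E\|\wh f-f(s_0)\|^2=o(n^{-\theta}).
\]
\end{cor}

We next show that the second argument of $\Psi_R$ in (\ref{eq:upper}) is necessary. Let $\cC_K(R)$ be the set of block-diagonal error covariances $R'$ such that
\[
T_k(R')\le KT_k(R)\ \text{ for all }k\ge0,\qquad
\Psi_{R'}(t,\lambda)\le K\Psi_R(t,\lambda)\ \text{ for all }t,\lambda\ge0 .
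\]
By Theorem~\ref{thm:known}, each member of this class would be no harder than $R$, up to a constant, if it were known. We use a doubling condition, which holds when $r_k\asymp k^{-\alpha}$ for some $\alpha>1$.
\begin{enumerate}[label=(A.\arabic*),resume]
\item\label{A4} For some $c_*>0$, $T_1\ge c_*T_0>0$ and $T_{2k}\ge c_*T_k$ for all $k\ge1$.
\end{enumerate}

\begin{thm}\label{thm:lower}
Assume \ref{A1}, \ref{A2} and \ref{A4}. There is $K_*\ge1$, depending only on $P$ and $c_*$, such that for $K\ge K_*$ and $n\ge K\tr R$,
\[
\inf_{\wt f}\ \sup_{R'\in\cC_K(R)}\ \sup_{f\in\cF}\E\|\wt f-f(s_0)\|^2\asymp\Big\{\frac{\Psi_R(t_n,T_n/n)}{n}\Big\}^{\theta}.
\]
Here the errors have covariance $R'$, the predictor $\wt f$ may depend on $R$ but not on $R'$, and the constants also depend on $K$ and $c_*$. The predictor $\wh f$ attains this rate.
\end{thm}

\noindent\textit{Remark:} Thus one predictor is rate optimal over all of these classes at once. Theorem~\ref{thm:power} shows that this rate can be polynomially slower than the rate for known covariances.

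\subsection{Score Kriging, Footprint Means and Unknown Smoothness}
Call $\wt f$ \emph{scorewise} if there is a nonrandom orthonormal basis $(\phi_k)$ such that each $\ip{\wt f}{\phi_k}$ is a function of $\ip{Y_1}{\phi_k},\ldots,\ip{Y_n}{\phi_k}$ alone. The basis and the functions may depend on $n$ and on the true model. This covers the method of \citet{chang} when it is supplied with the true mean, eigenfunctions, variograms and nuggets. It also covers kriging with nonrandom scalar weights.

\begin{thm}\label{thm:score}
Assume \ref{A1}. Fix a covariance operator $Q\ne0$ and injective $R_1,\ldots,R_P$. There is $c>0$, depending also on $Q$ and $R$, such that every scorewise predictor satisfies $\E\|\wt f-f_Q(s_0)\|^2\ge cn^{-\theta}$.
\end{thm}

\begin{thm}\label{thm:ext}
Assume \ref{A1}--\ref{A3}, and let $b_n$ be the right side of (\ref{eq:upper}).
\begin{enumerate}[label=(\alph*)]
\item Suppose that $Y_i=\mu_{p_i}(s_i)+f(s_i)+\epsilon_i$, with unknown affine maps $\mu_p:\mathbb R^d\to H$, and that the target is $\mu_1(s_0)+f(s_0)$. Write $Z^{(\bar q)}_1$ for the first component of $Z^{(\bar q)}$. The predictor
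\[
Z^{(\bar q)}_1+(M+\wh A)\big(Z^{(\wh q)}-Z^{(\bar q)}\big)
\]
has worst-case risk $\lesssim b_n+\tr R_1/n$. Every predictor has worst-case risk at least $\tr R_1/n$.
\item In model (\ref{eq:model}), suppose that $\beta$ is only known to lie in $[\beta_0,\beta_1]\subset(0,\infty)$. For each $\varepsilon>0$ there is a predictor, not depending on $\beta$, $L$ or $R$, with worst-case risk $\lesssim n^\varepsilon b_n$. The constants here also depend on $\beta_0,\beta_1$ and $\varepsilon$.
\end{enumerate}
\end{thm}

\section{Application to the OCO-2 Error Model}\label{sec:app}

\subsection{Polynomial Rates}
The following conditions quantify eigenvalue decay and the separation of two footprints. In this section, constants may also depend on their parameters.
\begin{enumerate}[label=(C.\arabic*)]
\item\label{C1} $T_k\le K_1(k+1)^{1-\alpha}$ for all $k\ge0$, where $\alpha>1$.
\item\label{C2} $\|x_1\|\le K_1\|x_1-x_2\|^\kappa$ for all $x_1\in\mathcal B_1$ and $x_2\in\mathcal B_2$, where $0<\kappa<1$.
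\end{enumerate}

\begin{thm}\label{thm:power}
Assume \ref{A1} and \ref{A2}, and put
\[
\zeta_0=\frac{2\beta}{d}\cdot\frac{\kappa(\alpha-1)}{\alpha-\kappa},\qquad \zeta=\min\{\zeta_0,\ \kappa(\alpha-1)\}.
\]
Under \ref{C1} and \ref{C2},
\[
\sup_{f\in\cF}\E\|\wh f-f(s_0)\|^2\lesssim n^{-\theta(1+\zeta)} .
\]
Conversely, for each $(\alpha,\kappa)$ there is an $R$ satisfying \ref{A4}, \ref{C1} and \ref{C2}, with a suitable $K_1$, for which the minimax risks in Theorems~\ref{thm:known} and \ref{thm:lower} have orders $n^{-\theta(1+\zeta_0)}$ and $n^{-\theta(1+\zeta)}$, respectively.
\end{thm}

\noindent\textit{Remark:} For that $R$, not knowing the covariances changes the rate exactly when $2\beta/d>\alpha-\kappa$.

\subsection{Multiplicative Errors}

\begin{thm}\label{thm:oco}
Let $H=L^2[0,1]$, and let the errors follow (\ref{eq:mult}). Assume that $e_i$ is Gaussian with a square-integrable Lipschitz constant, that all $\sigma_p$ are bounded, and that $\sigma_1,\sigma_2$ are continuous and positive. Put $g=\sigma_1/\sigma_2$.
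\begin{enumerate}[label=(\alph*)]
\item If $g$ is Lipschitz on no interval, then $\mathcal H_1\cap\mathcal H_2=\{0\}$. This holds whenever $\log g$ lies in a certain residual subset of $C[0,1]$.
\item Suppose that, for some $c>0$ and $\kappa\in(0,1)$,
\begin{equation}\label{eq:rough}
\inf_{a\in\mathbb R}\int_U\{g(w)-a\}^2dw\ge c|U|^{3-2\kappa}\quad\text{for all intervals }U\subset[0,1].
\end{equation}
Then \ref{C1} and \ref{C2} hold with $\alpha=3$ and this $\kappa$. If $\log g$ is a Brownian path, then almost surely (\ref{eq:rough}) holds for every $\kappa<1/2$.
\end{enumerate}
\end{thm}

\noindent\textit{Remark:} Suppose in addition that all $\sigma_p$ are positive and that $e_i$ has an injective covariance, as a Mat\'ern process of smoothness greater than one does. Then Theorem~\ref{thm:score} applies, and under (b) every scorewise predictor is worse than $\wh f$ by a power of $n$. This holds at each fixed nonzero $f_Q$, even one with a single principal component. Table~\ref{tab} gives some exponents.

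\begin{table}[ht]
\centering
\caption{Exponents $x$ in the squared error $n^{-x}$ under model (\ref{eq:model}), with injective covariances and a Brownian $\log g$. With unknown footprint means, the last row is capped at 1.}\label{tab}
\begin{tabular}{lccccc}
\hline
$(d,\beta)$ & $(1,\frac12)$ & $(1,\frac32)$ & $(2,\frac12)$ & $(2,\frac32)$ & $(2,\frac52)$\\
\hline
Scorewise predictors: at most & $1/2$ & $3/4$ & $1/3$ & $3/5$ & $5/7$\\
$\wh f$: every value below & $7/10$ & $3/2$ & $2/5$ & $24/25$ & $10/7$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

With several footprints, the accuracy of imputation depends on how the error covariances lie relative to one another. The footprint-specific variances of individual scores do not capture this. The effective nugget does, both for known and for unknown covariances.

The theory has limits. Condition \ref{A2} idealizes an instrument whose eight tracks have fixed spacing, and it excludes large gaps. The footprints must see the same signal, up to affine means. For a fixed number of channels with nondegenerate detector noise, the Cameron--Martin spaces coincide. The gain is then eventually a constant factor, whose order Theorems~\ref{thm:known} and \ref{thm:upper} still identify. The rates obtained from Theorem~\ref{thm:oco} are upper bounds, and a method that uses the form (\ref{eq:mult}) may do better. We have not estimated the effective nugget from OCO-2 data, and we have not studied land fraction estimation.

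\begin{thebibliography}{99}
\bibitem[Anderson and Trapp(1975)]{anderson} Anderson, W. N. and Trapp, G. E. (1975). Shorted operators. II. {\em SIAM J. Appl. Math.}, 28:60--71.
\bibitem[Bartlett et~al.(2020)]{bartlett} Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. {\em Proc. Natl. Acad. Sci. USA}, 117:30063--30070.
\bibitem[Berrendero et~al.(2018)]{berrendero} Berrendero, J. R., Cuevas, A., and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. {\em J. Amer. Statist. Assoc.}, 113:1210--1218.
\bibitem[Chang et~al.(2021)]{chang} Chang, X., Zhu, Z., Dai, X., and Hobbs, J. (2021). A geospatial functional model for OCO-2 data with application on imputation and land fraction estimation. arXiv:2101.09418.
\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
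\bibitem[Delaigle and Hall(2012)]{delaigle} Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. {\em J. R. Stat. Soc. Ser. B}, 74:267--286.
\bibitem[Dette and Hu(2026)]{dettehu} Dette, H. and Hu, Q. (2026). Mean estimation in spatial functional data. arXiv:2610.31949.
\bibitem[Douglas(1966)]{douglas} Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. {\em Proc. Amer. Math. Soc.}, 17:413--415.
\bibitem[Dupont and Scott(1980)]{dupont} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. {\em Math. Comp.}, 34:441--463.
\bibitem[Fan(1953)]{fan} Fan, K. (1953). Minimax theorems. {\em Proc. Natl. Acad. Sci. USA}, 39:42--47.
\bibitem[Fillmore and Williams(1971)]{fillmore} Fillmore, P. A. and Williams, J. P. (1971). On operator ranges. {\em Adv. Math.}, 7:254--281.
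\bibitem[Giraldo et~al.(2011)]{giraldo} Giraldo, R., Delicado, P., and Mateu, J. (2011). Ordinary kriging for function-valued spatial data. {\em Environ. Ecol. Stat.}, 18:411--426.
\bibitem[Graybill and Deal(1959)]{graybill} Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. {\em Biometrics}, 15:543--550.
\bibitem[Hu and Dette(2026)]{hudette} Hu, Q. and Dette, H. (2026). Covariance estimation in spatial functional data: from sparse to dense sampling. arXiv:2612.41558.
\bibitem[Koltchinskii and Lounici(2017)]{kl} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. {\em Bernoulli}, 23:110--133.
\bibitem[Lepskii(1991)]{lepski} Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.}, 35:454--466.
\bibitem[Liu et~al.(2017)]{liu} Liu, C., Ray, S., and Hooker, G. (2017). Functional principal component analysis of spatially correlated data. {\em Stat. Comput.}, 27:1639--1654.
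\bibitem[Menafoglio and Petris(2016)]{menafoglio} Menafoglio, A. and Petris, G. (2016). Kriging for Hilbert-space valued random fields: the operatorial point of view. {\em J. Multivariate Anal.}, 146:84--94.
\bibitem[Stone(1980)]{stone} Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. {\em Ann. Statist.}, 8:1348--1360.
\bibitem[Wouters and Diks(2026)]{wouters} Wouters, B. and Diks, C. (2026). Model-agnostic noise reduction for high-dimensional time series data. arXiv:2609.27614.
\bibitem[Zhang and Li(2022)]{zhangli} Zhang, H. and Li, Y. (2022). Unified principal component analysis for sparse and dense functional data under spatial dependency. {\em J. Bus. Econom. Statist.}, 40:1523--1537.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand\thesection{S.\arabic{section}}
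\renewcommand\theequation{S.\arabic{equation}}

\section{Technical Proofs}

\subsection{Preliminaries}\label{sec:prelim}

For a nonnegative random variable $X$, write $X=O_*(a)$ if $(\E X^r)^{1/r}\le C_ra$ for every $r\ge1$, uniformly in $n$, $R$ and $f\in\cF$. By H\"older's inequality, such bounds can be multiplied without any independence. For a centered Gaussian element $Z$ of a Hilbert space,
\begin{equation}\label{eq:gauss}
\|Z\|^2=O_*(\E\|Z\|^2),\qquad \Pr\big(\|Z-z\|^2\ge\tfrac12\E\|Z\|^2\big)\ge\tfrac1{12}\quad\text{for every }z .
\end{equation}
The first claim is Minkowski's inequality in an eigenbasis. The second follows from Anderson's inequality, the Paley--Zygmund inequality and $\E\|Z\|^4\le3(\E\|Z\|^2)^2$.

For bounded positive semidefinite $S_1,\ldots,S_P$, the parallel sum $S=S_1:\cdots:S_P$ is a bounded positive semidefinite operator with
\begin{equation}\label{eq:par}
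\ip{Sx}{x}=\inf\Big\{\sum_p\ip{S_px_p}{x_p}:\sum_px_p=x\Big\},\qquad S^{1/2}H=\bigcap_pS_p^{1/2}H
\end{equation}
\citep{fillmore,anderson}. For an orthonormal basis $(u_k)$ of $H$, we have $v_R(A)=\sum_k\|R^{1/2}(M+A)^*u_k\|^2$, and the components of $(M+A)^*u_k$ sum to $u_k$. The vectors $A^*u_k\in\ker J^*$ can be chosen separately for finitely many $k$ and set to zero for the rest. Therefore
\begin{equation}\label{eq:rows}
\inf_{A\in\cA}v_R(A)=\tr(R_1:\cdots:R_P).
\end{equation}
Since $M^*=J/P$, we have $AM^*=0$ and $\|M+A\|^2\le1+\|A\|^2$. Also, $I-JM$ is the orthogonal projection on $\ker J^*$. Let $\Pi_k$ be the orthogonal projection of $H$ on the span of the images under $M$ of the first $k$ eigenvectors of $R$. Then
\begin{equation}\label{eq:Pi}
\operatorname{rank}\Pi_k\le k,\qquad \|(I-\Pi_k)MR^{1/2}\|_\HS^2\le T_k .
\end{equation}
The function $\Psi=\Psi_R$ is nondecreasing in both arguments, and $\Psi(ct,c\lambda)\le c\Psi(t,\lambda)$ for $c\ge1$.

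\begin{lm}\label{lm:Psi}
For all $t,\lambda\ge0$ and integers $k\ge0$,
\begin{enumerate}[label=(\roman*)]
\item $\sum_j\min(r_j,\lambda)\le2P^2\Psi(0,\lambda)$;
\item $\Psi(t,\lambda)\le2\Psi(t+T_k+k\lambda,0)$;
\item $\Psi(t,\lambda)\le2\Psi(t,0)+\Psi(0,\lambda)$.
\end{enumerate}
\end{lm}
\begin{proof}
(i) The operator $R^\lambda=\min(R,\lambda)$, defined by functional calculus, is block diagonal. Hence $\tr R^\lambda=P^2\tr(MR^\lambda M^*)$. Writing $M=(M+A)-A$ bounds the last trace by $2v(A)+2\lambda\|A\|_\HS^2$.

(ii) Let $\Pi$ project $H^P$ on the span of the images under $I-JM$ of the first $k$ eigenvectors of $R$. For $A\in\cA$ we have $A\Pi\in\cA$, and $A(I-\Pi)$ annihilates those eigenvectors. Thus $v(A\Pi)\le2v(A)+2T_k\|A\|^2$. Moreover, $\|A\Pi\|\le\|A\|$ and $\|A\Pi\|_\HS^2\le k\|A\|^2$.

(iii) Given $A',A''\in\cA$, let $\Pi$ project $H$ on the left singular vectors of $A''$ with singular values greater than $\|A'\|$. Put $A=\Pi A'+(I-\Pi)A''$. Then $v(A)\le v(A')+v(A'')$ and $\|A\|^2\le2\|A'\|^2$. Finally,
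\[
\|A\|_\HS^2\le\operatorname{rank}(\Pi)\|A'\|^2+\|(I-\Pi)A''\|_\HS^2\le\|A''\|_\HS^2. \qedhere
\]
\end{proof}

The reproducing kernel Hilbert space of $G$ is the $L^2$-Sobolev space $W^\nu(\mathbb R^d)$ with $\nu=\beta+d/2$. Its norm $\|\cdot\|_G$ is equivalent to the Sobolev norm.

\begin{lm}\label{lm:local}
Let $U_j$ be finitely many cubes of side $b\le1$ with disjoint interiors. Let $\chi_j$ be a finitely supported signed measure on $U_j$ that annihilates polynomials and has total variation $|\chi_j|$. Then, for $f\in\cF$,
\[
\E\Big\|\sum_j\int f\,d\chi_j\Big\|^2\lesssim b^{2\beta}\sum_j|\chi_j|^2 .
\]
\end{lm}
\begin{proof}
By (\ref{eq:class}), the left side is at most $L\sup_{\|g\|_G\le1}(\sum_j\int g\,d\chi_j)^2$. The Bramble--Hilbert lemma, valid for integer and fractional orders \citep{dupont}, gives with Sobolev embedding and scaling
\[
\inf_\pi\sup_{U_j}|g-\pi|\lesssim b^{\beta}|g|_{W^\nu(U_j)} .
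\]
Here $\pi$ ranges over polynomials and $|\cdot|_{W^\nu}$ is the Sobolev seminorm. Now apply the Cauchy--Schwarz inequality and $\sum_j|g|^2_{W^\nu(U_j)}\lesssim\|g\|_G^2$.
\end{proof}

\noindent\textit{Construction of the weights.} Fix three disjoint tensor grids of $(\ell+2)^d$ points in the open unit cube. Map them into each cell, and replace each point by a nearest site of footprint $p$. By \ref{A2}, the displacement relative to the cell side is at most $K_0/C_0$. For large $C_0$, the chosen sites are distinct and lie in the cell, and evaluation of polynomials on each rescaled group has a uniformly bounded left inverse. This gives the weights of $Z_{jp}$. Each group has more points than the dimension of the polynomial space, which gives the weights of $X_{jp}^{(a)}$.

For the $w_j$, take tensor products of one-dimensional least squares weights of degree $\ell$ on $q>\ell$ equally spaced points. After rescaling the block, the normalized Gram matrices are positive definite and have a positive definite limit as $q\to\infty$. Hence $|w_j|\lesssim q^{-d}$.

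\medskip
Split the differences into signal and error, $X_j^{(a)}=f_j^{(a)}+\epsilon_j^{(a)}$. The $\epsilon_j^{(a)}$ are independent $N(0,R)$ elements, independent of $f$. Similarly, write
\[
Z^{(q)}=Jf(s_0)+J\xi_q+\delta_q+\eta_q .
\]
Here $\xi_q=\sum_jw_jf(z_j)-f(s_0)$, while $\delta_q$ and $\eta_q$ are the signal and error parts of $\sum_jw_j\{Z_j-Jf(z_j)\}$. The element $\eta_q$ is independent of $f$ and of all the $X_j^{(a)}$. Lemma~\ref{lm:local} and the bounds on the weights give
\begin{equation}\label{eq:mom}
\E\|f_j^{(a)}\|^2\lesssim t_n,\quad \E\|\xi_q\|^2\lesssim t_nq^{2\beta},\quad \E\|\delta_q\|^2\lesssim t_nq^{-d},\quad \var(\eta_q)\le Cq^{-d}R .
\end{equation}
If $t_n\le\psi\le2n$, some admissible $q$ is within a constant factor of $(\psi/t_n)^{1/(2\beta+d)}$. Since $t_n^{1-\theta}=n^{-\theta}$,
\begin{equation}\label{eq:rho}
\min_q\rho(q,\psi)\asymp(\psi/n)^\theta .
\end{equation}

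\subsection{Known covariances: proof of Theorem~\ref{thm:known}}

Write $t=t_n$ and $\psi=\Psi_R(t,0)\in[t,2n]$. Choose $A$ with $v(A)+t(1+\|A\|^2)\le2\psi$. The predictor $(M+A)Z^{(q)}$ has error $\xi_q+(M+A)(\delta_q+\eta_q)$. Its risk is $\lesssim\rho(q,\psi)$ by (\ref{eq:mom}), so (\ref{eq:rho}) gives the upper bound. The lower bound takes two steps.

\medskip\noindent\textit{Step 1: an inequality for linear predictors.}
Let $\varphi$ be smooth and supported in the open ball of radius $1/2$, with $0\le\varphi\le1$ and $\varphi(0)=1$. For $b\in[h,1]$, put $N=nb^d$ and
\[
g_0(s)=\varphi\{(s-s_0)/b\},\qquad g_p(s)=\sum_{i:p_i=p}g_0(s_i)\varphi\{K_0(s-s_i)/h\}.
\]
By \ref{A1}, the sum has $\lesssim N$ nonzero terms, and their supports are disjoint. Also, $g_p(s_0)=0$ and $g_p(s_i)=g_0(s_i)1\{p_i=p\}$. Scaling at integer Sobolev orders, followed by interpolation, gives $\|g_0\|_G^2\lesssim b^{-2\beta}$ and $\|g_p\|_G^2\lesssim N/t$.

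For $g\in W^\nu$, the matrix with entries $\|g\|_G^2G(s_i-s_j)-g(s_i)g(s_j)$ is positive semidefinite. Hence, for $x_0,\ldots,x_n\in H$,
\[
\|g\|_G^2\,\var\Big\{\sum_{i=0}^n\ip{x_i}{f_Q(s_i)}\Big\}\ge\Big\|Q^{1/2}\sum_{i=0}^ng(s_i)x_i\Big\|^2 .
\]
Take $x_0=-x$, and put $y_p=\sum_{i:p_i=p}g_0(s_i)x_i$ and $y=\sum_py_p$. Apply the last inequality to $g_0,g_1,\ldots,g_P$ and average. For the errors, the Cauchy--Schwarz inequality gives $\ip{R_py_p}{y_p}\lesssim N\sum_{i:p_i=p}\ip{R_px_i}{x_i}$. Together these yield
\begin{equation}\label{eq:basic}
\E\Big\{\sum_{i=1}^n\ip{x_i}{Y_i}-\ip{x}{f_Q(s_0)}\Big\}^2\gtrsim b^{2\beta}\ip{Q(x-y)}{x-y}+\frac1N\sum_p\ip{(R_p+tQ)y_p}{y_p}.
\end{equation}

\noindent\textit{Step 2: a least favorable signal covariance.}
Write $A=(A_1,\ldots,A_P)$, so that $\sum_pA_p=0$, and define
\[
\Phi(A,Q)=v_R(A)+t\tr\Big(Q\sum_pA_p^*A_p\Big).
\]
The set $\{Q\ge0:\tr Q\le1\}$ is convex and weak-$*$ compact in the dual of the compact operators. Since $A$ has finite rank, $\Phi$ is affine and continuous in $Q$. It is convex in $A$. Under these conditions the minimax theorem of \citet{fan} gives $\max_Q\inf_A\Phi=\inf_A\max_Q\Phi$. Since $\Phi$ increases with $Q$, there is a maximizer $Q_1$ of trace one.

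Replacing each $R_p$ by $R_p+tQ_1$ changes $v(A)$ to $\Phi(A,Q_1)+t/P$. Let $S=(R_1+tQ_1):\cdots:(R_P+tQ_1)$. By (\ref{eq:rows}) and $\|\sum_pA_p^*A_p\|\ge\|A\|^2/P$,
\[
\tr S=\frac tP+\inf_A\Big\{v_R(A)+t\Big\|\sum_pA_p^*A_p\Big\|\Big\}\ge\frac\psi P .
\]
Take $Q=(Q_1+S/\tr S)/2$. By (\ref{eq:par}), the right side of (\ref{eq:basic}) is at least
\[
\frac{b^{2\beta}}{2\tr S}\ip{S(x-y)}{x-y}+\frac1{2N}\ip{Sy}{y}\ge\frac14\min\Big(\frac{b^{2\beta}}{\tr S},\frac1N\Big)\ip{Sx}{x}.
\]
By Gaussianity, the infimum of the left side of (\ref{eq:basic}) over the $x_i$ is the conditional variance of $\ip{x}{f_Q(s_0)}$. Sum over $x$ in an orthonormal basis, and take $b=\min\{1,(\psi/n)^{1/(2\beta+d)}\}$, which is at least $h$. We obtain
\begin{equation}\label{eq:post}
\tr\var\{f_Q(s_0)\mid Y_1,\ldots,Y_n\}\gtrsim\min\{b^{2\beta},\psi/(nb^d)\}\gtrsim(\psi/n)^\theta .
\end{equation}
The left side bounds the risk of every predictor from below. \qed

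\subsection{Unknown covariances: proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:dich}}

Write $t=t_n$, $k=k_n$ and $\psi_*=\Psi(t,T_k/n)\in[t,2n]$. Let $\wt V_a$ be defined as $V_a$, with $\epsilon_j^{(a)}$ in place of $X_j^{(a)}$. By (\ref{eq:gauss}) and (\ref{eq:mom}), $D=(mt)^{-1}\sum_{a,j}\|f_j^{(a)}\|^2=O_*(1)$. For all $A\in\cA$,
\begin{equation}\label{eq:swap}
V_a(A)\le2\wt V_a(A)+2Dt(1+\|A\|^2),\qquad \wt V_a(A)\le2V_a(A)+2Dt(1+\|A\|^2).
\end{equation}
On exceptional events we use the following consequence of \ref{A3}:
\begin{equation}\label{eq:crude}
v(A)\le(n/t)\cdot t(1+\|A\|^2).
\end{equation}
This suffices because $(n/t)1_{\mathcal E}=O_*(1)$ whenever $\Pr(\mathcal E)\lesssim e^{-cn}$.

Let $\lambda$ be the smallest point of $\Lambda$ with $\lambda\ge T_k/k$. It exists for large $n$ by \ref{A3}. Either $\lambda\le2T_k/k$, or $\lambda=t/n$ and $T_k+k\lambda\le2t$. In both cases $\Psi(t,\lambda)\lesssim\psi_*$, by Lemma~\ref{lm:Psi}(ii) in the second case.

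\medskip\noindent\textit{Step 1: the fitted operator at this $\lambda$.}
Compare $A_\lambda$ in (\ref{eq:fit}) with a nonrandom operator that attains $\Psi(t,\lambda)$ within a factor of two. By (\ref{eq:gauss}) and (\ref{eq:swap}),
\begin{equation}\label{eq:erm}
\wt V_1(A_\lambda)+t(1+\|A_\lambda\|^2)+\lambda\|A_\lambda\|_\HS^2=O_*(\psi_*).
\end{equation}
We now pass from $\wt V_1$ to $v$. \citet{kl} prove that the sample covariance $\wh\Sigma$ of $m$ independent $N(0,\Sigma)$ elements satisfies
\[
\|\wh\Sigma-\Sigma\|\le C\big\{(\|\Sigma\|\tr\Sigma/m)^{1/2}+\tr\Sigma/m+\|\Sigma\|(x/m)^{1/2}+\|\Sigma\|x/m\big\}
\]
with probability at least $1-e^{-x}$, for $x\ge1$ and an absolute constant $C$. Apply this to $(R+\lambda I)^{-1/2}\epsilon_j^{(1)}$. Then $\|\Sigma\|\le1$ and $\tr\Sigma\le k+T_k/\lambda\le2c_0n$. Since $m\asymp n$, we can fix $c_0$ so that $\|\wh\Sigma-\Sigma\|\le1/2$ with probability at least $1-e^{-cn}$. On this event the sample covariance $\wh R$ of the $\epsilon_j^{(1)}$ satisfies
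\[
R\le2\wh R+\lambda I .
\]

Let $k'$ be the number of $r_j$ exceeding $\lambda$. Split $M+A_\lambda=B+(I-\Pi_{k'})M$, where $B=\Pi_{k'}M+A_\lambda$. On the same event,
\[
\tr(BRB^*)\le2\tr(B\wh RB^*)+2\lambda(k'+\|A_\lambda\|_\HS^2).
\]
The operator $(I-\Pi_{k'})M$ is nonrandom. By (\ref{eq:Pi}) and (\ref{eq:gauss}), its total variance is at most $T_{k'}$ under $R$ and is $O_*(T_{k'})$ under $\wh R$. Hence
\[
v(A_\lambda)\lesssim\wt V_1(A_\lambda)+\lambda\|A_\lambda\|_\HS^2+O_*(k'\lambda+T_{k'}).
\]
By Lemma~\ref{lm:Psi}(i), $k'\lambda+T_{k'}=\sum_j\min(r_j,\lambda)\lesssim\psi_*$. Using (\ref{eq:erm}), and also (\ref{eq:crude}) off the event, we conclude that
\begin{equation}\label{eq:good}
v(A_\lambda)+t(1+\|A_\lambda\|^2)=O_*(\psi_*).
\end{equation}

\noindent\textit{Step 2: validation.}
All the fitted operators are independent of the $\epsilon_j^{(2)}$. Applying (\ref{eq:gauss}) conditionally, and then (\ref{eq:good}), gives $\wt V_2(A_\lambda)=O_*(\psi_*)$. By (\ref{eq:swap}), $\wh\psi=O_*(\psi_*)$.

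For a given $A$, each summand of $\wt V_2(A)$ is at least $v(A)/2$ with probability at least $1/12$. By Hoeffding's inequality and $|\Lambda|\lesssim\log n$, outside an event of probability $\lesssim e^{-cn}$ we have $v(A_{\lambda'})\le48\wt V_2(A_{\lambda'})$ for all $\lambda'\in\Lambda$. Then (\ref{eq:swap}) gives $v(\wh A)\lesssim(1+D)\wh\psi$. On the exceptional event, (\ref{eq:crude}) gives $v(\wh A)\le(n/t)\wh\psi$. Thus
\begin{equation}\label{eq:val}
\wh\psi=O_*(\psi_*),\qquad v(\wh A)/\wh\psi=O_*(1),\qquad t\|M+\wh A\|^2\le\wh\psi .
\end{equation}

\noindent\textit{Step 3: the random bandwidth.}
Define
\[
\Xi_q=\frac{\|\xi_q\|^2}{tq^{2\beta}}+\frac{q^d\|\delta_q\|^2}{t}+\frac{q^d\|(M+\wh A)\eta_q\|^2}{\wh\psi}.
\]
Since $\eta_q$ is independent of $(\wh A,\wh\psi)$, the bounds (\ref{eq:gauss}), (\ref{eq:mom}) and (\ref{eq:val}) give $\Xi_q=O_*(1)$ for each admissible $q$, with constants free of $q$. Moreover,
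\begin{equation}\label{eq:err}
\|\wh f-f(s_0)\|^2\le3\,\Xi_{\wh q}\,\rho(\wh q,\wh\psi).
\end{equation}
Let $q_*$ minimize $\rho(q,\psi_*)$, with minimum $\rho_*$. Put $X=1+\wh\psi/\psi_*=O_*(1)$ and $\pi_q=\min(q/q_*,q_*/q)^{2\beta}$. We claim that
\begin{equation}\label{eq:claim}
\rho(\wh q,\wh\psi)\lesssim X^2\rho_*\pi_{\wh q}.
\end{equation}
If $q<\bar q$ minimizes $\rho(\cdot,\psi)$, comparison with $2q$ gives $\rho(q,\psi)\lesssim tq^{2\beta}$. For $\wh q<q_*$, this yields $\rho(\wh q,\wh\psi)\lesssim t\wh q^{\,2\beta}\le\rho_*\pi_{\wh q}$. We always have $\rho(\wh q,\wh\psi)\le\rho(q_*,\wh\psi)\le X\rho_*$, which settles the case $\wh q=q_*$. For $\wh q>q_*$, we have $t\wh q^{\,2\beta}\le X\rho_*\lesssim Xtq_*^{2\beta}$. Hence $1\lesssim X\pi_{\wh q}$, and (\ref{eq:claim}) follows.

The sum of $\pi_q$ over powers of two is bounded. Therefore
\[
\E\|\wh f-f(s_0)\|^2\lesssim\rho_*\sum_q\pi_q\E(X^2\Xi_q)\lesssim\rho_*\asymp(\psi_*/n)^\theta .
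\]
If $T_k\le t$, Lemma~\ref{lm:Psi}(ii) gives $\psi_*\le6\Psi(t,0)$. This proves Theorem~\ref{thm:upper}.

For Corollary~\ref{cor:dich}, note that each $A\in\cA$ has finite norms. Hence $\Psi_R(t,\lambda)\to\Psi_R(0,0)$ as $(t,\lambda)\to(0,0)$. By (\ref{eq:par}) and (\ref{eq:rows}), the limit vanishes exactly when $\bigcap_p\mathcal H_p=\{0\}$. Now apply Theorems~\ref{thm:known} and \ref{thm:upper}. \qed

\subsection{The cost of learning: proof of Theorem~\ref{thm:lower}}

By \ref{A4}, $T_{k_n}\lesssim T_n$. The upper bound therefore follows from Theorem~\ref{thm:upper} and the definition of $\cC_K(R)$.

For the lower bound, put $\lambda=T_n/n>0$. Since $R\in\cC_K(R)$, Theorem~\ref{thm:known} gives the bound $\{\Psi_R(t_n,0)/n\}^\theta$. By Lemma~\ref{lm:Psi}(iii), it remains to prove the bound $\{\Psi_R(0,\lambda)/n\}^\theta$. We construct random covariances whose errors could be cancelled if the covariances were known, but cannot be cancelled from $n$ soundings. Constants in Steps 1 and 2 depend only on $P$ and $c_*$.

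\medskip\noindent\textit{Step 1: construction.}
Define an operator $S$ on $H$ by
\[
\ip{Sx}{x}=\min_{z\in\ker J^*}\big\{\|R^{1/2}(M^*x+z)\|^2+\lambda\|z\|^2\big\}.
\]
The minimizer is linear in $x$, so this is a quadratic form, and $0\le S\le MRM^*$. The argument for (\ref{eq:rows}) gives $\tr S=\Psi_R(0,\lambda)$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_k$. Then $\omega_k\le r_k$. Put
\[
\bar S=\sum_{k\le n}(\omega_k+\lambda)u_k\otimes u_k .
\]
Since $\sum_{k>n}\omega_k\le T_n=n\lambda$, we have $\tr S\le\tr\bar S\le\tr S+T_n$. Also $r_{2n}\le\lambda$, so Lemma~\ref{lm:Psi}(i) and \ref{A4} give $T_n\lesssim T_{2n}\lesssim\tr S$. Thus
\begin{equation}\label{eq:Sbar}
n\lambda\le\tr\bar S\asymp\Psi_R(0,\lambda).
\end{equation}

Let $E_0$ be the span of $u_1,\ldots,u_n$. Choose subspaces $E_1,\ldots,E_P$ of dimension $16n$ so that $E_0,\ldots,E_P$ are mutually orthogonal, and write $\Pi_{E_p}$ for the projections. Let $\Gamma_p:\mathbb R^{4n}\to E_0$ and $\Gamma_p':\mathbb R^{4n}\to E_p$ be independent matrices with independent $N(0,1/(4n))$ entries in orthonormal bases. Define
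\[
U_p=\bar S^{1/2}\Gamma_p+\lambda^{1/2}\Gamma_p',\qquad R_p'=U_pU_p^*,\qquad \bar R_p=\bar S+\lambda\Pi_{E_p}.
\]
For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ \citep{davidson}. Take $x=\sqrt n/2$. Let $\Omega$ be the event that $\|\Gamma_p\|\le2$ and that the singular values of $\Gamma_p'$ lie in $[1/2,4]$, for all $p$. Then $\Pr(\Omega^c)\le4Pe^{-n/8}$, and $R_p'\le32\bar R_p$ on $\Omega$.

\medskip\noindent\textit{Step 2: on $\Omega$, $R'$ belongs to $\cC_{K_*}(R)$.}
For $k\ge4Pn$ we have $T_k(R')=0$. For $k<4Pn$, condition \ref{A4} gives
\[
T_k(R')\le32P(T_{\lfloor k/P\rfloor}+17T_n)\lesssim T_k .
\]
To bound $\Psi_{R'}$, define $D_p:H^P\to\mathbb R^{4n}$ by
\[
D_px=\lambda^{-1/2}(\Gamma_p')^+\Pi_{E_p}(x_p-x_{p+1}),
\]
where $x_{P+1}=x_1$ and $+$ denotes the Moore--Penrose inverse. Then $D_pJ=0$ and $\|D_p\|\lesssim\lambda^{-1/2}$. If $x=(U_1z_1,\ldots,U_Pz_P)$, then $D_px=z_p$.

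For $0\le j\le n$, let $\Pi^{(j)}$ project on the span of $u_1,\ldots,u_j$, and put
\[
A^{(j)}=-P^{-1}\sum_p(I-\Pi^{(j)})U_pD_p\in\cA .
\]
On the range of $R'$ we have $M+A^{(j)}=\Pi^{(j)}M$. Consequently,
\begin{equation}\label{eq:Aj}
v_{R'}(A^{(j)})\lesssim j\lambda+\sum_{k\le j}\omega_k,\qquad
\|A^{(j)}\|^2\lesssim1+\frac{\omega_{j+1}}{\lambda}1\{j<n\},\qquad
\|A^{(j)}\|_\HS^2\lesssim\frac{\tr\bar S}{\lambda}.
\end{equation}

Fix $t,\tau\ge0$. Every $A\in\cA$ satisfies $\omega_k\le\|R^{1/2}(M+A)^*u_k\|^2+\lambda\|A\|^2$. Hence
\[
\sum_ka_k\omega_k\le\Psi_R(t,0)\qquad\text{whenever }0\le a_k\le1\text{ and }\sum_ka_k\le t/\lambda .
\]
Let $j=\min(n,\lfloor t/\lambda\rfloor)$. Taking $a_k=1\{k\le j\}$ gives $\sum_{k\le j}\omega_k\le\Psi_R(t,0)$. If $j<n$, taking $a_k=t1\{k\le j+1\}/\{\lambda(j+1)\}$ gives $t\omega_{j+1}/\lambda\le\Psi_R(t,0)$. Also, $j\lambda\le t\le\Psi_R(t,0)$. For $\tau\le\lambda$, (\ref{eq:Sbar}) and (\ref{eq:Aj}) now give
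\[
\Psi_{R'}(t,\tau)\lesssim\Psi_R(t,0)+(\tau/\lambda)\Psi_R(0,\lambda)\le\Psi_R(t,0)+\Psi_R(0,\tau)\le2\Psi_R(t,\tau).
\]
For $\tau>\lambda$, the choice $A=0$ gives $\Psi_{R'}(t,\tau)\lesssim t+\tr\bar S\lesssim\Psi_R(t,\tau)$. This proves membership for a suitable $K_*$. We also take $K_*$ large enough that $\tr\bar R\le K_*\tr R$, so that $\bar R$ satisfies \ref{A3}.

\medskip\noindent\textit{Step 3: the risk.}
Let $n_p\le n$ be the number of soundings of footprint $p$. Generate their errors as the columns of $U_pW_p$, where the $W_p$ are $4n\times n_p$ standard Gaussian matrices, independent of each other and of everything else. Given $(U_p)$, the data follow model (\ref{eq:model}) with covariance $R'$.

Condition instead on $(W_p)$. The errors are again jointly Gaussian and independent across footprints, and those of footprint $p$ have covariance $\{W_p^{\rm T}W_p/(4n)\}\otimes\bar R_p$. With probability at least $1-2Pe^{-n/8}$, we have $W_p^{\rm T}W_p/(4n)\ge I/16$ for all $p$. On that event, the error covariance dominates that of independent $N(0,\bar R_p/16)$ errors.

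By (\ref{eq:par}) and (\ref{eq:rows}), $\Psi_{\bar R/16}(t_n,0)\ge\tr\bar S/(16P)$. Take the signal $f_Q$ that (\ref{eq:post}) provides for the nonrandom covariance $\bar R/16$. Increasing the error covariance cannot decrease the error of a linear predictor. On the preceding event, the conditional law of $f_Q(s_0)$ given the data and $(W_p)$ is therefore Gaussian, with total variance at least
\[
\varrho=c\{\Psi_R(0,\lambda)/n\}^\theta .
\]
By (\ref{eq:gauss}), every predictor $\wt f$ satisfies, for large $n$,
\[
\Pr\big\{\|\wt f-f_Q(s_0)\|^2\ge\varrho/2,\ \Omega\big\}\ge\frac1{12}-6Pe^{-n/8}\ge\frac1{24}.
\]
Finally, condition on $(U_p)$. For some realization in $\Omega$, the risk under $R'$ is at least $\varrho/48$. By Step 2, this $R'$ lies in $\cC_K(R)$. \qed

\subsection{Score kriging: proof of Theorem~\ref{thm:score}}

By Gaussianity, the best predictor of $\ip{f_Q(s_0)}{\phi_k}$ from the $k$th scores is linear. Apply (\ref{eq:basic}) with $b=n^{-1/(2\beta+d)}$, $x=\phi_k$ and all $x_i$ multiples of $\phi_k$. The vectors $x-y,y_1,\ldots,y_P$ are multiples of $\phi_k$ with sum $\phi_k$, so one of them has norm at least $1/(P+1)$. Writing $R_0=Q$, we find that the total risk is
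\[
\gtrsim n^{-\theta}\sum_k\min_{0\le p\le P}\ip{R_p\phi_k}{\phi_k}.
\]

We bound the sum uniformly over bases. Let $u$ be a leading unit eigenvector of $Q$, and let $\mathcal K=\{x:\|x\|\le1,\ \ip xu\ge1/(P+1)\}$. This set is weakly compact. For $0\le p\le P$, the function $\ip{R_px}{x}$ is weakly continuous and positive on $\mathcal K$. These functions therefore have a common lower bound $c'>0$ there.

Group the basis vectors by a minimizing index $p$. This gives orthogonal projections $F_0,\ldots,F_P$ with sum $I$, and the sum to be bounded equals $\sum_p\tr(R_pF_p)$. For some $p$ we have $F_pu\in\mathcal K$. Then $\tr(R_pF_p)\ge\ip{R_pF_pu}{F_pu}\ge c'$. \qed

\subsection{Footprint means and smoothness: proof of Theorem~\ref{thm:ext}}

(a) Since $\ell\ge1$, the means do not affect the $X_j^{(a)}$, and they add the same vector $(\mu_p(s_0))_p$ to every $Z^{(q)}$. The error of the stated predictor is thus the error of $\wh f$ in model (\ref{eq:model}), plus
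\[
(\delta_{\bar q}+\eta_{\bar q})_1-(M+\wh A)(\delta_{\bar q}+\eta_{\bar q}).
\]
By (\ref{eq:mom}), (\ref{eq:val}) and $\bar q^{\,d}\asymp n$, this term has mean square $\lesssim(\tr R_1+\psi_*)/n$. Moreover, $\psi_*/n\lesssim b_n$.

For the lower bound, take $f=0$, let $\mu_1$ be constant, and set the other means to zero. The problem is then to estimate an unrestricted Gaussian mean from $n_1\le n$ observations. Diffuse Gaussian priors on the leading eigenspaces of $R_1$ show that its minimax risk is at least $\tr R_1/n_1$.

(b) We use the method of \citet{lepski}. Build the weights with $\ell=\lceil\beta_1+d/2\rceil$. For each $\beta'$ in the grid $\{\beta_0+j/\log n:j\ge0\}\cap[\beta_0,\beta_1]$, compute the predictor $\wh f_{\beta'}$ and its criterion value $\wh\rho_{\beta'}=\rho(\wh q,\wh\psi)$. Form the closed ball with center $\wh f_{\beta'}$ and squared radius $n^\varepsilon\wh\rho_{\beta'}$. Intersect these balls in increasing order of $\beta'$ for as long as the intersection is nonempty, and return its point of least norm.

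Since $qh\le1$, the bounds (\ref{eq:mom}) remain true with any $\beta'\le\beta$ in place of $\beta$. The proof of Theorem~\ref{thm:upper} therefore applies uniformly to these grid points. By (\ref{eq:err}), $\|\wh f_{\beta'}-f(s_0)\|^2/\wh\rho_{\beta'}=O_*(\log n)$. By Markov's inequality, all their balls contain $f(s_0)$ outside an event whose probability is smaller than every fixed power of $1/n$.

Let $\beta^-$ be the largest grid point not exceeding $\beta$. Off the exceptional event, the squared error is at most $4n^\varepsilon\wh\rho_{\beta^-}$. Replacing $\beta$ by $\beta^-$ changes $t_n$ by a bounded factor and $\theta$ by $O(1/\log n)$. Since $t_n/n\le\psi_*/n\le2$, it follows that $\E\wh\rho_{\beta^-}\lesssim b_n$. The output always lies in the first ball, so its squared error is $O_*(n^\varepsilon\log n)$. Since $b_n\ge t_n$, the exceptional event contributes $o(b_n)$. \qed

\subsection{Polynomial rates: proof of Theorem~\ref{thm:power}}

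For $t\in(0,1]$ and $\lambda\in[0,1]$, put
\[
\tau=\max\{\lambda,\ t^{\alpha/(\alpha-\kappa)}\},\qquad \gamma=\kappa(\alpha-1)/\alpha,\qquad j=\lceil\tau^{-\kappa/\alpha}\rceil .
\]
We prove that $\Psi_R(t,\lambda)\lesssim\tau^\gamma$, and that the reverse inequality holds for one $R$ with $r_k\asymp k^{-\alpha}$. When $t=t_n$, the quantity $\tau^\gamma$ equals $n^{-\zeta_0}$ for $\lambda=0$ and $n^{-\zeta}$ for $\lambda=n^{-\alpha}$. The theorem then follows from Theorems~\ref{thm:known}, \ref{thm:upper} and \ref{thm:lower}.

\medskip\noindent\textit{Upper bound.}
Let $W=R_1(R_1+R_2+\tau I)^{-1}$ and $Bx=x_1-W(x_1-x_2)$. Then $BJ=I$, and
\[
BRB^*+\tau WW^*=R_1-R_1(R_1+R_2+\tau I)^{-1}R_1=R_1:(R_2+\tau I).
\]
Call this operator $S$. It satisfies $S\le R_1$ and $S\le R_2+\tau I$.

By the lemma of \citet{douglas}, if $S\le FF^*$, then the image of the unit ball under $S^{1/2}$ lies in the image of the unit ball under $F$. Apply this with $F=R_1^{1/2}$ and with $F=(R_2^{1/2},\tau^{1/2}I)$. For $\|z\|\le1$, the vector $S^{1/2}z$ lies in $\mathcal B_1$ and is within $\tau^{1/2}$ of a point of $\mathcal B_2$. Condition \ref{C2} gives $\|S\|\lesssim\tau^\kappa$, and hence $\|W\|^2\lesssim\tau^{\kappa-1}$.

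Take $A=\Pi_j(B-M)\in\cA$, so that $M+A=\Pi_jB+(I-\Pi_j)M$. By (\ref{eq:Pi}) and \ref{C1},
\[
v(A)\le j\|S\|+T_j\lesssim\tau^\gamma,\qquad 1+\|A\|^2\lesssim\tau^{\kappa-1},\qquad \|A\|_\HS^2\lesssim j\tau^{\kappa-1}\lesssim\tau^{\gamma-1}.
\]
Since $t\le\tau^{1-\kappa/\alpha}$ and $\lambda\le\tau$, we obtain $\Psi_R(t,\lambda)\lesssim\tau^\gamma$.

\medskip\noindent\textit{Sharpness.}
Let $\{u_k,u_{pk}:k\ge1,\ 1\le p\le P\}$ be orthonormal, and set
\[
x_{pk}=k^{-\alpha/2}u_k+k^{-\alpha/(2\kappa)}u_{pk},\qquad R_p=\sum_kx_{pk}\otimes x_{pk}.
\]
Then $r_k\asymp k^{-\alpha}$, so \ref{A4} and \ref{C1} hold. An element of $\mathcal B_1$ has the form $x_1=\sum_ka_kx_{1k}$ with $\sum_ka_k^2\le1$. Every $x_2\in\mathcal B_2$ is orthogonal to all the $u_{1k}$. By H\"older's inequality,
\[
\|x_1\|^2\le2\sum_kk^{-\alpha}a_k^2\le2\Big(\sum_kk^{-\alpha/\kappa}a_k^2\Big)^\kappa\le2\|x_1-x_2\|^{2\kappa},
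\]
which is \ref{C2}.

For $A\in\cA$, write $M+A=(B_1,\ldots,B_P)$. Then $v(A)\ge\sum_{k,p}\ip{u_k}{B_px_{pk}}^2$, while
\[
\sum_p\ip{u_k}{B_px_{pk}}=k^{-\alpha/2}+k^{-\alpha/(2\kappa)}\ip{A^*u_k}{(u_{1k},\ldots,u_{Pk})}.
\]
Hence $k^{-\alpha}\lesssim\sum_p\ip{u_k}{B_px_{pk}}^2+k^{-\alpha/\kappa}\|A^*u_k\|^2$. Summing over $j<k\le2j$ gives
\[
\tau^\gamma\lesssim j^{1-\alpha}\lesssim v(A)+j^{-\alpha/\kappa}\min\{j\|A\|^2,\ \|A\|_\HS^2\}.
\]
If $\tau=\lambda$, then $j^{-\alpha/\kappa}\le\lambda$. Otherwise $j^{1-\alpha/\kappa}\le t$. In either case $\Psi_R(t,\lambda)\gtrsim\tau^\gamma$. \qed

\subsection{Multiplicative errors: proof of Theorem~\ref{thm:oco}}

Constants here depend on the error model. Let $e$ have the law of $e_i$. The map $F\xi=\E(\xi\sigma_pe)$, defined on square-integrable random variables $\xi$, satisfies $FF^*=R_p$. By Douglas's lemma, each element of $\mathcal B_p$ equals $\sigma_pu$, where $u(w)=\E\{\xi e(w)\}$ and $\E\xi^2\le1$. By the Cauchy--Schwarz inequality, these functions $u$ satisfy $|u|\le1$ and have a common Lipschitz constant.

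(a) A nonzero element of $\mathcal H_1\cap\mathcal H_2$ gives $\sigma_1u=\sigma_2\wt u$, with $u,\wt u$ Lipschitz and $u\ne0$. On some interval $|u|$ is bounded away from zero, and $g=\wt u/u$ is Lipschitz there. This proves the first claim. By the Banach--Mazurkiewicz theorem, nowhere differentiable functions form a residual subset of $C[0,1]$. If $\log g$ is such a function, then $g$ is Lipschitz on no interval.

(b) Approximate $e$ by a step function on $k$ equal intervals. This places $\sigma_pe$ within mean squared distance $O(k^{-2})$ of a fixed subspace of dimension at most $k$. Hence $T_{Pk}\lesssim k^{-2}$, which gives \ref{C1} with $\alpha=3$.

Let $x_1=\sigma_1u\in\mathcal B_1$ and $x_2=\sigma_2\wt u\in\mathcal B_2$. Put $\delta=\|gu-\wt u\|$, so that $\delta\lesssim\|x_1-x_2\|\lesssim1$. Divide $[0,1]$ into $j$ equal intervals $U$ with midpoints $w_U$. On $U$, the function $gu-\wt u$ differs from $gu(w_U)-\wt u(w_U)$ by $O(1/j)$. By (\ref{eq:rough}),
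\[
cj^{2\kappa-3}\sum_Uu(w_U)^2\le\sum_U\int_U\{g(w)u(w_U)-\wt u(w_U)\}^2dw\lesssim\delta^2+j^{-2}.
\]
Also, $\|u\|^2\lesssim j^{-1}\sum_Uu(w_U)^2+j^{-2}$. Therefore $\|u\|^2\lesssim j^{2-2\kappa}(\delta^2+j^{-2})$. Take $j=\lceil1/\delta\rceil$, or let $j\to\infty$ if $\delta=0$. This gives $\|x_1\|\lesssim\|u\|\lesssim\delta^\kappa$, which is \ref{C2}.

Finally, let $\log g$ be a standard Brownian motion, and fix $\kappa<1/2$. For an interval $U$, the variable $|U|^{-2}\inf_a\int_U(\log g-a)^2$ has the law of $\sum_{k\ge1}N_k^2/(k\pi)^2$, with independent standard normal $N_k$. This sum is positive almost surely. Keeping finitely many terms shows that it is below $x$ with probability $O(x^r)$ as $x\to0$, for every $r$.

Take $x=|U|^{1-2\kappa}$. By the Borel--Cantelli lemma, almost surely $\log g$ satisfies (\ref{eq:rough}) on all dyadic intervals, with a constant $c>0$ depending on the path. Every interval contains a dyadic interval of at least a quarter of its length, so the bound extends to all intervals. It passes from $\log g$ to $g$ because the exponential is bi-Lipschitz on bounded sets and the minimizing constant lies in the range of the function. Letting $\kappa$ increase to $1/2$ along a sequence completes the proof. \qed

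\end{document}
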